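\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Bf}{\mathrm B}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\BN}{Bo\c{t}--Nguyen}
\allowdisplaybreaks

\title{\textsf{Strong Convergence of the Bo\c{t}--Nguyen Acceleration:\\
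Odd Operators, Banach Spaces, and Unimodal Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated fixed point iteration of Bo\c{t} and Nguyen converges weakly in
Hilbert space whenever its parameter $\alpha$ exceeds $2$. Bauschke and Gao proved
strong convergence when the operator is linear, $\alpha=4$, and the two starting
points coincide. We prove strong convergence for every $\alpha>2$, for arbitrary
starting points, in every uniformly convex Banach space, and for a class of
nonlinear nonexpansive operators that contains all odd ones. For power-bounded
linear operators on an arbitrary Banach space and equal starting points, every
$\alpha>0$ works: the iterates converge exactly when the Ces\`aro means do. We also
prove the three conjectures of Bauschke and Gao on the underlying weights. We
locate their mode and find the exact order of their distance to the beta-binomial
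distribution.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$X$ is a real Banach space with norm $\|\cdot\|$.}}
\end{equation}
Given $T\colon X\to X$, we write $r(x):=\|x-Tx\|$ for the \emph{residual} at $x$.
To make the residual decay quickly, Bo\c{t} and Nguyen \cite{BN} added momentum to
the Krasnoselskii--Mann iteration. Starting from $x_0,x_1\in X$, their method reads
\begin{equation}\label{e:BN}
(\forall n\ge1)\quad
x_{n+1}:=x_n+\frac{\alpha}{2(n+\alpha)}(Tx_n-x_n)+\frac{n}{n+\alpha}(Tx_n-Tx_{n-1}).
\end{equation}

\begin{fact}[Bo\c{t} and Nguyen]\label{f:BN}
{\rm\cite[Theorems~3.4 and 3.5]{BN}}
If $X$ is a Hilbert space, $T$ is nonexpansive with $\Fix T\ne\varnothing$, and
$\alpha>2$, then $(x_n)_\nnn$ has a weak limit in $\Fix T$, and $r(x_n)=o(1/n)$.
\end{fact}

If $T$ is linear and $x_1=x_0$, then $x_{n+1}=\sum_{k=0}^nc_{n,k}T^kx_0$, with
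weights $c_{n,k}$ that depend only on $\alpha$. Bauschke and Gao \cite{BG} showed
that for $\alpha>2$ these weights form a probability distribution, and that the weak
limit is $P_{\Fix T}x_0$. For one value of $\alpha$, they computed the weights
explicitly and obtained more.

\begin{fact}[Bauschke and Gao]\label{f:BG}
{\rm\cite[Theorem~5.5]{BG}}
For $\alpha=4$, the Lorentz condition $\sum_{k\ge0}|c_{n,k}-c_{n,k+1}|\to0$ holds.
If, in addition, $X$ is a Hilbert space, $T$ is linear and nonexpansive, and
$x_1=x_0$, then $x_n\to P_{\Fix T}x_0$ strongly.
\end{fact}

In \cite[Section~6]{BG}, they make three conjectures for $\alpha>2$: that
Fact~\ref{f:BG} remains true; that the weights are uniformly within $o(1/n)$ of the
beta-binomial weights $b_{n,k}$ with parameter $\alpha/2$; and that
$c_{n,1},\dots,c_{n,n}$ is unimodal. They also ask about the full method of
\cite{BN}, which has a step size and allows $x_1\neq x_0$.

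Other work on \eqref{e:BN} either concerns weak convergence or changes the method.
Bo\c{t}, Chenchene, and Fadili \cite{BCF} extended Fact~\ref{f:BN} to a
three-parameter family. Zhang, Zhou, and Zhang \cite{ZZZ} identified the weak limit
when $\Fix T$ is affine, and they obtained strong convergence by adding a Tikhonov
term. We are not aware of an infinite-dimensional strong convergence theorem for
\eqref{e:BN} itself, with $\alpha>2$, beyond Fact~\ref{f:BG}. A natural model is the
theorem of Baillon, Bruck, and Reich \cite{BBR} on the powers of an averaged
\emph{odd} operator. Its proof needs the same operator at every step, and varying
parameters are an obstacle already for the Krasnoselskii--Mann iteration; see the
question in \cite[Section~3]{BBG}.

Our \textbf{main results} are as follows.
\begin{itemize}
\item[\bf R1] If $X$ is uniformly convex and $T$ is nonexpansive and \emph{odd},
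then \eqref{e:BN} converges \emph{strongly} for every $\alpha>2$ and all $x_0,x_1$.
A much weaker symmetry of the residual suffices, and the general methods of
\cite{BN,BCF} are covered (Theorem~\ref{t:main}).
\item[\bf R2] If $T$ is linear and power bounded on any Banach space and $x_1=x_0$,
then for \emph{every} $\alpha>0$ the iterates converge strongly if and only if the
Ces\`aro means do. For $\alpha>1$, we also find the limit when $x_1\ne x_0$
(Theorem~\ref{t:linear}).
\item[\bf R3] All three conjectures of \cite{BG} are true. For $\alpha>2$, the
sequence $c_{n,1},\dots,c_{n,n}$ is strictly unimodal with mode $\lfloor n/2\rfloor$
(Theorem~\ref{t:unimodal}), we have
$\max_k|c_{n,k}-b_{n,k}|=\Theta(n^{-\min\{2,\alpha/2\}})$ (Theorem~\ref{t:close}),
and the Lorentz sum is asymptotic to an explicit multiple of $1/n$
(Corollary~\ref{c:sharp}).
\end{itemize}

Section~\ref{s:fejer} contains a Fej\'er-type inequality and a comparison of the
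iterates with resolvents. These yield \textbf{R1} in Section~\ref{s:main}. In
Section~\ref{s:linear}, we derive a first-order recursion along each row of weights
and prove \textbf{R2}. The same recursion gives \textbf{R3} in
Section~\ref{s:shape}. Section~\ref{s:beyond} discusses the hypotheses and what
remains open.

We use $\NN=\{0,1,2,\dots\}$, and $\to$ denotes norm convergence. Constants implied
by $O(\cdot)$ and $\Theta(\cdot)$ in estimates of the weights depend only on $\alpha$.

\section{A Moving Anchor and a Fej\'er-Type Inequality}\label{s:fejer}

In this section and the next,
\begin{equation}\label{e:standing}
\boxed{\text{$T\colon X\to X$ is nonexpansive, \ $\Fix T\ne\varnothing$, \
$1<\theta<\alpha$, \ $\sigma>-1$,}}
\end{equation}
and $(x_n)_\nnn$ is generated from arbitrary $x_0,x_1\in X$ by
\begin{equation}\label{e:gen}
\boxed{(\forall n\ge1)\quad x_{n+1}:=x_n+\frac{\theta}{n+\sigma}(Tx_n-x_n)
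+\Big(1-\frac{\alpha}{n+\sigma}\Big)(Tx_n-Tx_{n-1}).}
\end{equation}
Up to an index shift, this is \cite[Algorithm~1]{BCF}, where $1<\theta<\alpha-1$.
Iteration \eqref{e:BN} with $\alpha>2$ is the case $\theta=\alpha/2$, $\sigma=\alpha$.
Discarding the first $k$ iterates replaces $\sigma$ by $\sigma+k$ and does not affect
the statements in Section~\ref{s:main}. We therefore assume that $\sigma\ge\alpha$.

\subsection*{Two Convex Combinations}

For $n\ge1$, set
\begin{equation}
\kappa:=\alpha-\theta>0,\qquad \tau_n:=n+\sigma-\alpha\ge n,\qquad
\gamma_n:=\frac{\theta-1}{\tau_n+\theta}\in\left]0,1\right[,
\end{equation}
and
\begin{equation}
z_n:=x_n+\frac{\tau_n}{\kappa}(x_n-Tx_{n-1}),\qquad
\varepsilon_n:=\|z_n-x_n\|,\qquad e_n:=\|z_n-x_{n+1}\|.
\end{equation}
The next lemma presents \eqref{e:gen} as a Halpern iteration with moving anchor
$z_n$. Links between momentum and anchoring are known \cite{TD,BCF}. In continuous
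time, the corresponding first-order system and a quadratic version of the function
$\Phi_n$ below appear in \cite[Proposition~3.1 and (3.7)]{ZZZ}.

\begin{lemma}[moving anchor]\label{l:anchor}
For every $n\ge1$,
\begin{equation}\label{e:two}
x_{n+1}=\frac{(\tau_n+\theta)Tx_n+\kappa z_n}{\tau_n+\alpha},\qquad
z_{n+1}=(1-\gamma_n)z_n+\gamma_nx_{n+1},
\end{equation}
and
\begin{equation}\label{e:slow}
\max\big\{\|x_{n+1}-Tx_n\|,\ \|z_{n+1}-z_n\|\big\}\le\frac{\alpha e_n}{n}.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying \eqref{e:gen} by $n+\sigma=\tau_n+\alpha$ gives
\[
(\tau_n+\alpha)x_{n+1}=(\tau_n+\theta)Tx_n+(\tau_n+\kappa)x_n-\tau_nTx_{n-1}
=(\tau_n+\theta)Tx_n+\kappa z_n.
\]
Equivalently, $(\tau_n+\theta)(x_{n+1}-Tx_n)=\kappa(z_n-x_{n+1})$. Hence
$z_{n+1}=x_{n+1}+\frac{\tau_n+1}{\tau_n+\theta}(z_n-x_{n+1})$, which completes
\eqref{e:two}. These identities imply \eqref{e:slow}, because $\kappa<\alpha$ and
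$\theta-1<\alpha$.
\end{proof}

\begin{lemma}[Fej\'er-type inequality]\label{l:fejer}
Let $\varphi\colon X\to\mathbb R$ be convex. For $n\geq 1$, set
$\Phi_n:=(\theta-1)\varphi(x_n)+\kappa\varphi(z_n)$ and
$G_n:=(1-\gamma_n)\varphi(z_n)+\gamma_n\varphi(x_{n+1})-\varphi(z_{n+1})\ge0$. Then
\begin{equation}\label{e:Phi}
\Phi_{n+1}+\kappa G_n\le\Phi_n+(\theta-1)\big(\varphi(Tx_n)-\varphi(x_n)\big).
\end{equation}
Consequently, $(x_n)$ and $(z_n)$ are bounded, and
\begin{equation}\label{e:fejer}
(\forall w\in X)(\forall n\ge m\ge1)\quad
\|x_n-w\|\le\|x_m-w\|+n\,r(w)+\varepsilon_m+\varepsilon_n.
\end{equation}
\end{lemma}
\begin{proof}
We have $\theta-1+\kappa\gamma_n=\gamma_n(\tau_n+\alpha)$. By \eqref{e:two} and
convexity,
\[
\Phi_{n+1}+\kappa G_n=\gamma_n(\tau_n+\alpha)\varphi(x_{n+1})+\kappa(1-\gamma_n)\varphi(z_n)
\le(\theta-1)\varphi(Tx_n)+\kappa\varphi(z_n),
\]
which is \eqref{e:Phi}. Now take $\varphi=\|\cdot-w\|$, so that
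$\varphi(Tx_n)\le\varphi(x_n)+r(w)$. Then $V_n:=\Phi_n/(\alpha-1)$ satisfies
$V_{n+1}\le V_n+r(w)$. Choosing $w\in\Fix T$ proves boundedness. Since $V_n$ is a
convex combination of $\|x_n-w\|$ and $\|z_n-w\|$, it differs from $\|x_n-w\|$ by at
most $\varepsilon_n$. This gives \eqref{e:fejer}.
\end{proof}

\subsection*{Comparison with Resolvents}

Inequality \eqref{e:fejer} lets us treat a point with residual $o(1/n)$ as a fixed
point during the first $n$ steps. To produce such points, we use uniform convexity
in the following form.

\begin{fact}[Xu]\label{f:Xu}
{\rm\cite[Theorem~2]{Xu}}
Let $X$ be uniformly convex and $R>0$. There is a continuous, strictly increasing,
convex function $g\colon[0,\infty[\,\to[0,\infty[$ with $g(0)=0$ such that
\[
\|\lambda u+(1-\lambda)v\|^2\le\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)g(\|u-v\|)
\]
whenever $\|u\|\le R$, $\|v\|\le R$, and $\lambda\in[0,1]$.
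\end{fact}

Step~2 of the next proof is a discrete relative of the classical comparison between
a contraction semigroup and the resolvents of its generator; cf.\ \cite{Plant}.

\begin{proposition}[nearby points with small residual]\label{p:near}
Let $X$ be uniformly convex. Then $\varepsilon_n\to0$, and there is a sequence
$(y_n)_\nnn$ in $X$ such that $x_n-y_n\to0$ and $n\,r(y_n)\to0$.
\end{proposition}
\begin{proof}
\textbf{Step 1:} We show that $\eta_N:=\frac1N\sum_{n=N}^{4N-1}e_n\to0$.

Let $f\in\Fix T$ and apply \eqref{e:Phi} with $\varphi=\|\cdot-f\|^2$. It gives
$\sum_nG_n<\infty$. As $(x_n)$ and $(z_n)$ are bounded, Fact~\ref{f:Xu} provides $g$
with $G_n\ge\gamma_n(1-\gamma_n)g(e_n)$. Since
$n\gamma_n(1-\gamma_n)\to\theta-1>0$, we get $\sum_ng(e_n)/n<\infty$. By Jensen's
inequality,
\[
g(\eta_N/3)\le\frac1{3N}\sum_{n=N}^{4N-1}g(e_n)\le\frac43\sum_{n\ge N}\frac{g(e_n)}n\to0.
\]

\textbf{Step 2:} We estimate the iterates with indices between $2N$ and $4N$.

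Fix $N\ge1$ and write $\eta:=\eta_N$. By the contraction principle, there is a unique
$y=y^{(N)}$ with $(N+1)y=z_N+NTy$. Set
\[
D:=\|z_N-y\|=N\,r(y)\quad\text{and}\quad a_n:=\|x_n-y\|.
\]
By \eqref{e:slow}, $\|z_n-z_N\|\le\alpha\eta$ for $N\le n\le4N$. Thus, for $N\le n<4N$,
\begin{equation}\label{e:aD}
|a_{n+1}-D|\le\|x_{n+1}-z_N\|\le e_n+\alpha\eta.
\end{equation}
The definition of $y$ shows that
\[
(N+1)(x_{n+1}-y)=(x_{n+1}-z_N)+N(x_{n+1}-Tx_n)+N(Tx_n-Ty).
\]
With \eqref{e:aD} and \eqref{e:slow}, this yields
$(N+1)a_{n+1}\le(1+\alpha)e_n+\alpha\eta+Na_n$. Using \eqref{e:aD} once more, we obtain
\[
N(a_{n+1}-a_n)+D\le(2+\alpha)e_n+2\alpha\eta.
\]
Summing and dividing by $N$, we find for $N\le k\le l\le4N$ that
\begin{equation}\label{e:window}
a_l-a_k+\frac{l-k}{N}D\le(2+7\alpha)\eta.
\end{equation}
By the definition of $\eta$, there are $k\in\{N+1,\dots,2N\}$ and
$l\in\{3N+1,\dots,4N\}$ with $e_{k-1}\le\eta$ and $e_{l-1}\le\eta$. By \eqref{e:aD},
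both $a_k$ and $a_l$ lie within $(1+\alpha)\eta$ of $D$. Since $l-k\ge N$,
\eqref{e:window} gives $D\le(4+9\alpha)\eta$. Keep this $k$, and apply
\eqref{e:window} with $l$ replaced by any $n\in\{2N,\dots,4N\}$. For such $n$, we arrive at
\begin{equation}\label{e:final}
\|x_n-y\|\le(7+17\alpha)\eta,\qquad \|z_n-y\|\le(4+10\alpha)\eta,\qquad
n\,r(y)\le4(4+9\alpha)\eta.
\end{equation}

\textbf{Step 3:} For $n\ge2$, let $y_n:=y^{(N)}$ with $N=\lfloor n/2\rfloor$, and
choose $y_0,y_1$ arbitrarily. All assertions follow from \eqref{e:final} and Step~1.
\end{proof}

\section{Strong Convergence for Nonlinear Operators}\label{s:main}

We first isolate what is needed for strong convergence. The idea of combining a
reflected iterate with uniform convexity is due to Baillon, Bruck, and Reich
\cite{BBR}. They compare an orbit with a shifted copy of its reflection. We compare
it with a single reflected point instead, which is why varying coefficients do no harm.

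\begin{proposition}[reflection criterion]\label{p:crit}
Let $X$ be uniformly convex. The following are equivalent:
\begin{enumerate}
\item $(x_n)_\nnn$ converges strongly to a fixed point of $T$.
\item There are $\rho>0$ and a sequence $(w_n)_\nnn$ such that $n\,r(w_n)\to0$ and
$(w_n+\rho x_n)_\nnn$ has a strong cluster point.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii): Take $\rho=1$ and let every $w_n$ be the limit.

(ii)$\Rightarrow$(i): Set $\lambda:=1/(1+\rho)$ and $v_n:=\lambda(w_n+\rho x_n)$.
Since $(x_n)$ is bounded, there is an infinite set $I\subseteq\NN$ along which
$v_n\to v$ and $\|x_n-v\|\to d$, for some $v\in X$ and $d\ge0$. Observe that
\[
\lambda(x_n-w_n)=x_n-v_n\quad\text{and}\quad
\lambda(x_m-w_n)=\lambda(x_m-v_n)+(1-\lambda)(x_n-v_n).
\]
For $n\ge m\ge1$, inequality \eqref{e:fejer} with $w=w_n$ therefore reads
\[
\|x_n-v_n\|\le\|\lambda(x_m-v_n)+(1-\lambda)(x_n-v_n)\|
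+\lambda\big(n\,r(w_n)+\varepsilon_m+\varepsilon_n\big).
\]
Let $m,n\to\infty$ in $I$ with $m\le n$. By Proposition~\ref{p:near},
\[
\liminf\|\lambda(x_m-v)+(1-\lambda)(x_n-v)\|\ge d.
\]
Fact~\ref{f:Xu} now gives
$\lambda(1-\lambda)\limsup g(\|x_m-x_n\|)\le d^2-d^2=0$. Hence $(x_n)_{n\in I}$ is a
Cauchy sequence; call its limit $\bar x$. The points $y_n$ of
Proposition~\ref{p:near} also tend to $\bar x$ along $I$, so $r(\bar x)=0$ by
continuity. Finally, \eqref{e:fejer} with $w=\bar x$ shows that
$\limsup_{n\to\infty}\|x_n-\bar x\|\le\|x_m-\bar x\|+\varepsilon_m$ for every
$m\geq1$. The right side tends to $0$ along $I$.
\end{proof}

We shall verify the criterion under either of two conditions on $T$ alone:
\begin{itemize}[leftmargin=3.5em]
\item[\bf(S1)] For every bounded set $B\subseteq X$, there are $\rho>0$, $L\ge0$, and
a nonempty compact set $K\subseteq X$ such that
\[
(\forall y\in B)\quad\min_{v\in K}r(v-\rho y)\le L\,r(y).
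\]
\item[\bf(S2)] $X$ is a Hilbert space, $T0=0$, and there is $\rho>0$ such that
\[
(\forall x,y\in X)\quad\innp{x-Tx,x+\rho y}+\innp{y-Ty,y+\rho x}\ge0.
\]
\end{itemize}

\begin{theorem}[strong convergence]\label{t:main}
Let $X$ be uniformly convex, assume \eqref{e:standing}, and suppose that $T$ satisfies
{\rm\textbf{(S1)}} or {\rm\textbf{(S2)}}. Then, for all $x_0,x_1\in X$, the sequence
\eqref{e:gen} converges strongly to a fixed point of $T$.

In particular, the \BN\ iteration \eqref{e:BN} converges strongly for every
$\alpha>2$ and all $x_0,x_1\in X$ if $T$ is odd, or $T$ is affine, or $\Fix T$ has
nonempty interior.
\end{theorem}
\begin{proof}
Take the bounded sequence $(y_n)$ from Proposition~\ref{p:near}. We check
Proposition~\ref{p:crit}(ii).

\emph{Case 1:} \textbf{(S1)} holds. Apply it to $B=\{y_n\mid\nnn\}$. We get
$v_n\in K$ such that $w_n:=v_n-\rho y_n$ satisfies $n\,r(w_n)\le Ln\,r(y_n)\to0$.
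The sequence $w_n+\rho x_n=v_n+\rho(x_n-y_n)$ has a strong cluster point because $K$
is compact.

\emph{Case 2:} \textbf{(S2)} holds. Let $w_n$ be the solution of
$(n+1)w_n=-\rho y_n+nTw_n$. Then $w_n+\rho y_n=-n(w_n-Tw_n)$, and
$\|w_n\|\le\rho\|y_n\|$ since $T0=0$. Using \textbf{(S2)} with $(x,y)=(w_n,y_n)$, we get
\[
\big(n\,r(w_n)\big)^2=\|w_n+\rho y_n\|^2\le n\innp{y_n-Ty_n,y_n+\rho w_n}
\le(1+\rho^2)\|y_n\|\,n\,r(y_n)\to0.
\]
Thus $n\,r(w_n)\to0$ and $w_n+\rho x_n\to0$.

It remains to verify \textbf{(S1)} in the three special cases. If $T$ is odd and
$f=0$, or if $T$ is affine and $f\in\Fix T$, then $r(2f-y)=r(y)$ for all $y$. So we
may take $K=\{2f\}$ and $\rho=L=1$. If $f$ is an interior point of $\Fix T$, then
$f-\rho(B-f)\subseteq\Fix T$ for some $\rho>0$. So we may take $K=\{(1+\rho)f\}$ and $L=0$.
\end{proof}

\begin{remark}[step sizes]
The method of \cite{BN} with step size $s>0$ is \eqref{e:BN} applied to
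$T_s:=(1-s)\Id+sT$. Since $\Id-T_s=s(\Id-T)$, both \textbf{(S1)} and \textbf{(S2)}
pass from $T$ to $T_s$. Hence Theorem~\ref{t:main} holds for every step size for which
$T_s$ is nonexpansive, and in particular for $0<s\le1$.
\end{remark}

\begin{remark}[the Br\'ezis--Browder class]\label{r:BB}
In Hilbert space, Br\'ezis and Browder \cite{BB} extended Baillon's strong ergodic
theorem for odd operators to nonexpansive operators with $T0=0$ that satisfy, for some
$c\ge0$ and all $x,y$,
\begin{equation}\label{e:BB}
\|Tx+Ty\|^2\le\|x+y\|^2+c\big(\|x\|^2-\|Tx\|^2+\|y\|^2-\|Ty\|^2\big).
\end{equation}
Applying $\|u\|^2-\|v\|^2\le2\innp{u-v,u}$ three times shows that \eqref{e:BB} implies
\textbf{(S2)} with $\rho=1/(1+c)$. Theorem~\ref{t:main} thus covers this class. It
does so although, for nonlinear $T$, the iterates need not be means of the orbit
$(T^kx_0)_{k\in\NN}$.
\end{remark}

\begin{example}[Douglas--Rachford splitting]
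Let $X$ be a Hilbert space, let $\gamma>0$, and let $C_1,C_2$ be nonempty closed convex
sets with $-\gamma C_i\subseteq C_i$. For instance, in $L^2[0,1]$ one may take a closed
subspace and the set $\{x\mid-1\le x\le2\text{ a.e.}\}$, which is not symmetric about
$0$ and has empty interior.

Let $C\in\{C_1,C_2\}$ and $R_C:=2P_C-\Id$. Write $x=a+u$ and $y=a'+u'$, where $a=P_Cx$
and $a'=P_Cy$. Since $0$, $-\gamma a$, and $-\gamma a'$ lie in $C$, we have
$\innp{u,a}\ge0$ and $-\gamma\innp{u,a'}\le\innp{u,a}$, and likewise for $u'$. Moreover,
$\|x\|^2-\|R_Cx\|^2=4\innp{u,a}$. Therefore
\[
\|R_Cx+R_Cy\|^2-\|x+y\|^2=-4\innp{u+u',a+a'}\le\frac4\gamma\big(\innp{u,a}+\innp{u',a'}\big),
\]
so $R_C$ satisfies \eqref{e:BB} with $c=1/\gamma$. Adding the two inequalities shows
that $R_{C_2}R_{C_1}$ does too. Hence \eqref{e:BN}, applied to the Douglas--Rachford
operator $\frac12(\Id+R_{C_2}R_{C_1})$, converges strongly for every $\alpha>2$.
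\end{example}

\section{Linear Operators and a Recursion along the Rows}\label{s:linear}

For linear operators, neither uniform convexity nor $\alpha>2$ is needed. We return to
\eqref{e:BN} and assume only that
\begin{equation}
\boxed{\alpha>0\quad\text{and}\quad\beta:=\alpha/2.}
\end{equation}
For a polynomial $u$, let $\|u\|_1$ be the sum of the absolute values of its
coefficients. Coefficients with an index below $0$ or above the degree are zero.

\subsection*{The Beta-Binomial Weights and a Second Solution}

With $(a)_k:=a(a+1)\cdots(a+k-1)$, the beta-binomial weights and their generating
polynomials are
\[
b_{n,k}:=\binom nk\frac{(\beta)_k(\beta)_{n-k}}{(2\beta)_n}=b_{n,n-k},\qquad
q_n(t):=\sum_{k=0}^nb_{n,k}t^k,
\]
and $q_n(1)=1$. If $i,j\in\NN$ and $i+j=n$, then the definition gives
\begin{equation}\label{e:bstep}
\frac{i+1}{n+1}\,b_{n+1,i+1}=\frac{i+\beta}{n+2\beta}\,b_{n,i},\qquad
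\frac{j+1}{n+1}\,b_{n+1,i}=\frac{j+\beta}{n+2\beta}\,b_{n,i},
\end{equation}
and, when $i\ge1$,
\begin{equation}\label{e:bratio}
\frac{b_{n,i}}{b_{n,i-1}}=\frac{(j+1)(i-1+\beta)}{i(j+\beta)}
=1+\frac{(\beta-1)(j+1-i)}{i(j+\beta)}.
\end{equation}
Since $(a)_k/k!\sim k^{a-1}/\Gamma(a)$, we have, uniformly in $0\le k\le n$,
\begin{equation}\label{e:bsize}
b_{n,k}=\Theta\Big(\frac{(k+1)^{\beta-1}(n-k+1)^{\beta-1}}{(n+1)^{2\beta-1}}\Big),
\quad\text{so}\quad M_n:=\max_kb_{n,k}=\Theta\big(n^{-\min\{1,\beta\}}\big).
\end{equation}

For linear $T$, iteration \eqref{e:BN} corresponds to the polynomial recursion
\begin{equation}\label{e:rec}
(\forall n\ge1)\quad(n+2\beta)u_{n+1}(t)=(n+\beta)(1+t)u_n(t)-nt\,u_{n-1}(t).
\end{equation}
The polynomials $q_n$ solve \eqref{e:rec}. This is \cite[Proposition~3.9]{BG} for
$\beta>1$, and it extends to $\beta>0$ because all coefficients are rational in
$\beta$. Let $s_n(t)=\sum_{k=0}^{n-1}s_{n,k}t^k$ be the solution with $s_0=0$ and
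$s_1=\frac12$. The polynomials $t^{n-1}s_n(1/t)$ solve \eqref{e:rec} with the same
initial values, so
\begin{equation}\label{e:ssym}
s_{n,k}=s_{n,n-1-k}.
\end{equation}
Comparing both sides at $n=0$ and $n=1$, we see that for linear $T$
\begin{equation}\label{e:xn}
(\forall\nnn)\quad x_n=q_n(T)x_0+(\Id-T)s_n(T)x_0+2s_n(T)(x_1-x_0).
\end{equation}
In particular, the weights $c_{n,k}$ and the polynomials $p_n(t):=\sum_kc_{n,k}t^k$ are
given by
\begin{equation}\label{e:cnk}
p_n=q_{n+1}+(1-t)s_{n+1},\qquad c_{n,k}=b_{n+1,k}+s_{n+1,k}-s_{n+1,k-1}.
\end{equation}

After normalization and a change of variable, $q_n$ and $s_n$ are the Gegenbauer
polynomials and their first associated polynomials. The known differential relation
between such families (see \cite{Ronveaux}) suggested identity \eqref{e:key} below.
Our proof is a direct induction.

\begin{proposition}[recursion along a row]\label{p:row}
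Let $i,j\in\NN$ with $n:=i+j\ge1$. Then
\begin{subequations}\label{e:AB}
\begin{align}
(j+\beta)s_{n,i-1}&=j\,s_{n-1,i-1}+\frac{\beta i}{n}\,b_{n,i},\label{e:A}\\
(i+\beta)s_{n,i}&=i\,s_{n-1,i-1}+\frac{\beta j}{n}\,b_{n,i}.\label{e:B}
\end{align}
\end{subequations}
Consequently,
\begin{equation}\label{e:key}
j(i+\beta)s_{n,i}-i(j+\beta)s_{n,i-1}=\beta(j-i)b_{n,i}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{e:ssym} and the symmetry of $b_{n,k}$, interchanging $i$ and $j$ turns
\eqref{e:A} into \eqref{e:B}. So it suffices to prove \eqref{e:A}, which we do by
induction on $n$. It reads $0=0$ when $i=0$, and $\beta/2=\beta/2$ when $(i,j)=(1,0)$.

Assume \eqref{e:AB} for some $n\ge1$, and let $i+j=n$. Write $Z:=s_{n-1,i-1}$ and
$b:=b_{n,i}$. By \eqref{e:rec},
$(n+2\beta)s_{n+1,i}=(n+\beta)(s_{n,i}+s_{n,i-1})-nZ$. Since
$(j+\beta)(n+\beta)-j(n+2\beta)=\beta(i+\beta)$, it follows that
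\begin{align*}
(n+2\beta)\big((j+\beta)s_{n+1,i}-j\,s_{n,i}\big)
&=\beta(i+\beta)s_{n,i}+(n+\beta)(j+\beta)s_{n,i-1}-n(j+\beta)Z\\
&=\beta\Big(iZ+\frac{\beta j}nb\Big)+(n+\beta)\Big(jZ+\frac{\beta i}nb\Big)-n(j+\beta)Z\\
&=\beta(i+\beta)b.
\end{align*}
In view of \eqref{e:bstep}, this is \eqref{e:A} for the pair $(i+1,j)$, and the
induction is complete. Finally, \eqref{e:key} is $j$ times \eqref{e:B} minus $i$ times
\eqref{e:A}.
\end{proof}

\begin{corollary}[Lorentz condition for every $\alpha>0$]\label{c:lorentz}
Let $n\ge1$. Then $s_{n,0}=b_{n,0}$, all $s_{n,k}$ are nonnegative, and
\begin{equation}\label{e:var}
\|(1-t)q_n\|_1\le4M_n,\qquad\|(1-t)s_n\|_1\le4M_n,\qquad\|(1-t)p_{n-1}\|_1\le12M_n.
\end{equation}
In particular, $(c_{n,k})$ satisfies the Lorentz condition. If $\beta>1$ and
$1\le i\le n/2$, then
\begin{equation}\label{e:sb}
s_{n,i}<b_{n,i}\quad\text{and}\quad0\le s_{n,i}-s_{n,i-1}\le\frac{\beta}{i+\beta}\,b_{n,i}.
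\end{equation}
\end{corollary}
\begin{proof}
For $i=0$, \eqref{e:key} gives $s_{n,0}=b_{n,0}$. For $1\le i\le n/2$ and $j=n-i$, it says that
\[
s_{n,i}=(1-\lambda_i)s_{n,i-1}+\lambda_ib_{n,i},\quad\text{where}\quad
0\le\lambda_i:=\frac{\beta(j-i)}{j(i+\beta)}\le\frac\beta{i+\beta}<1.
\]
By \eqref{e:bratio}, $(b_{n,i})_{0\le i\le n/2}$ is strictly increasing if $\beta>1$
and nonincreasing if $\beta\le1$. Induction on $i$ gives
$0<s_{n,i-1}\le s_{n,i}<b_{n,i}$ in the first case, whence \eqref{e:sb}. In the second
case, it gives $b_{n,i}\le s_{n,i}\le s_{n,i-1}$. By symmetry, each of
$(b_{n,k})_{k\in\ZZ}$ and $(s_{n,k})_{k\in\ZZ}$ thus takes values in $[0,M_n]$ and
consists of at most four monotone pieces. This proves the first two bounds in
\eqref{e:var}. The third follows from \eqref{e:cnk}, and $M_n\to0$ by \eqref{e:bsize}.
\end{proof}

\subsection*{A Mean Ergodic Theorem}

\begin{fact}[mean ergodic theorem]\label{f:MET}
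{\rm\cite[Section~2.1]{Krengel}}
Let $T\colon X\to X$ be linear with $\sup_k\|T^k\|<\infty$. Then the sum
$E:=\Fix T\oplus\overline{\ran}(\Id-T)$ is direct; let $P\colon E\to\Fix T$ be the
associated projection. The means $\frac1n\sum_{k=0}^{n-1}T^kx$ converge strongly if and
only if $x\in E$, and then their limit is $Px$. If $X$ is reflexive, then $E=X$. If $X$
is a Hilbert space and $\|T\|\le1$, then $P=P_{\Fix T}$.
\end{fact}

\begin{theorem}[power-bounded operators]\label{t:linear}
Let $T$, $E$, and $P$ be as in Fact~\ref{f:MET}, and let $(x_n)_\nnn$ be given by
\eqref{e:BN}.
\begin{enumerate}
\item Let $\alpha>0$ and $x_1=x_0$. If $x_0\in E$, then $x_n\to Px_0$. If
$x_0\notin E$, then $(x_n)_\nnn$ has no weak cluster point.
\item Let $\alpha>1$ and $x_0,x_1\in E$. Then
$\displaystyle x_n\to P\Big(\frac{\alpha x_1-x_0}{\alpha-1}\Big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard density argument of ergodic theory. Every polynomial $u$ satisfies
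$\|u(T)\|\le\|u\|_1\sup_k\|T^k\|$. Suppose that $\sup_n\|u_n\|_1<\infty$,
$\|(1-t)u_n\|_1\to0$, and $u_n(1)\to\xi$. Then $u_n(T)x\to\xi x$ for $x\in\Fix T$. Also,
$u_n(T)x\to0$ for $x\in\ran(\Id-T)$, and hence for $x$ in its closure. Therefore
\begin{equation}\label{e:density}
(\forall x\in E)\quad u_n(T)x\to\xi Px.
\end{equation}

(i): By \eqref{e:cnk} and \eqref{e:var}, we may apply \eqref{e:density} with $u_n=p_n$
and $\xi=1$. This proves the first claim. Now let $\bar x$ be a weak cluster point of
$(x_n)$. By \eqref{e:var}, $(\Id-T)x_n\to0$, so $\bar x\in\Fix T$. Since $p_n(1)=1$, we
have $x_0-x_n\in\ran(\Id-T)$. Closed subspaces are weakly closed, so
$x_0-\bar x\in\overline{\ran}(\Id-T)$ and $x_0\in E$.

(ii): Set $\xi_n:=2s_n(1)=2\|s_n\|_1$ and $\nu_n:=n(\xi_n-\xi_{n-1})$. At $t=1$,
\eqref{e:rec} becomes $(n+\alpha)(\xi_{n+1}-\xi_n)=\nu_n$. Hence
$\nu_{n+1}=\frac{n+1}{n+\alpha}\nu_n$, so $\nu_n\to0$ because $\alpha>1$. The same
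relation shows that $(\alpha-1)\xi_n+\nu_n$ is constant, and its value at $n=1$ is
$\alpha$. Thus $\xi_n\to\alpha/(\alpha-1)$, and \eqref{e:density} applies to $u_n=2s_n$.
By \eqref{e:xn} and (i), $x_n\to Px_0+\frac\alpha{\alpha-1}P(x_1-x_0)$.
\end{proof}

Corollary~\ref{c:lorentz} and Theorem~\ref{t:linear}(i) contain the first conjecture of
\cite{BG}.

\section{The Shape of the Weights when $\alpha>2$}\label{s:shape}

For the other two conjectures, we suppose that
\begin{equation}
\boxed{\beta=\alpha/2>1.}
\end{equation}

\subsection*{Two Bounds for $s_{n,k}$}

\begin{lemma}[lower bound]\label{l:lower}
If $n\ge1$ and $0\le i\le n/2$, then
$\displaystyle s_{n,i}\ge\frac{i+\beta}{\beta(i+1)}\,b_{n,i}$.
\end{lemma}
\begin{proof}
Equality holds for $i=0$. Let $1\le i\le j:=n-i$, and assume the bound for $i-1$. By
\eqref{e:bratio}, that bound reads $s_{n,i-1}\ge\frac{j+\beta}{\beta(j+1)}b_{n,i}$.
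Then \eqref{e:key} gives
\[
\beta j(i+\beta)\frac{s_{n,i}}{b_{n,i}}\ge\frac{i(j+\beta)^2}{j+1}+\beta^2(j-i)
=\frac{j(i+\beta)^2}{i+1}+\frac{(\beta-1)^2\,ij\,(j-i)}{(i+1)(j+1)}
\ge\frac{j(i+\beta)^2}{i+1}.\qedhere
\]
\end{proof}

\begin{lemma}[upper bound at the center]\label{l:upper}
If $m\ge2$, then
$\displaystyle s_{2m,m-1}=s_{2m,m}<\frac{\beta+1}{2\beta}\,b_{2m,m}$.
\end{lemma}
\begin{proof}
The equality is \eqref{e:ssym}. For $m\geq1$, set $\omega_m:=s_{2m,m}/b_{2m,m}$. Then
$\omega_1=b_{2,0}/b_{2,1}=(\beta+1)/(2\beta)$. By \eqref{e:bstep},
\[
b_{2m+1,m}=\frac{2m+1}{2(m+1)}\,b_{2m,m},\qquad
b_{2m+2,m+1}=\frac{(2m+1)(m+\beta)}{(m+1)(2m+2\beta+1)}\,b_{2m,m}.
\]
Equation \eqref{e:B} with $(i,j)=(m,m+1)$ gives
$(m+\beta)s_{2m+1,m}=(m\omega_m+\beta/2)b_{2m,m}$. Inserting this into \eqref{e:B} with
$(i,j)=(m+1,m+1)$, we get
\[
(m+1+\beta)\omega_{m+1}-\frac\beta2
=\frac{(m+1)^2(2m+2\beta+1)}{(2m+1)(m+\beta)^2}\Big(m\omega_m+\frac\beta2\Big).
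\]
Suppose that $\omega_m\le\omega_1$. Then
$m\omega_m+\beta/2\le(m(\beta+1)+\beta^2)/(2\beta)$. Expanding shows that
\begin{multline*}
(2m+1)(m+\beta)^2\big(m(\beta+1)+2\beta+1\big)-(m+1)^2(2m+2\beta+1)\big(m(\beta+1)+\beta^2\big)\\
=m(\beta-1)(m+\beta+1)(2m+\beta+1)>0.
\end{multline*}
Therefore
\[
(m+1+\beta)\omega_{m+1}-\frac\beta2<\frac{m(\beta+1)+2\beta+1}{2\beta}
=(m+1+\beta)\omega_1-\frac\beta2.
\]
So $\omega_{m+1}<\omega_1$, and the lemma follows by induction.
\end{proof}

\subsection*{Unimodality}

The index $k=0$ has to be left out of the next result, since $c_{n,0}>c_{n,1}$ for all
$n\geq1$ when $2<\alpha\le1+\sqrt5$; see \cite[Section~6]{BG}.

\begin{theorem}[unimodality and the mode]\label{t:unimodal}
Let $\alpha>2$, $n\ge2$, and $m_n:=\lfloor n/2\rfloor$. Then
\[
c_{n,1}<\dots<c_{n,m_n}>c_{n,m_n+1}>\dots>c_{n,n}.
\]
\end{theorem}
\begin{proof}
Fix $k\in\{1,\dots,n-1\}$, and set $\ell:=n-k\ge1$ and $\delta:=\ell-k=n-2k$. We must
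show that $c_{n,k+1}-c_{n,k}$ is positive if $\delta\ge2$ and negative if $\delta\le1$.

Abbreviate $B_i:=b_{n+1,i}$ and $S_i:=s_{n+1,i}$. By \eqref{e:bratio}, there is $h>0$
such that
\[
B_k=h(k+1)(\ell+\beta),\qquad B_{k+1}=h(\ell+1)(k+\beta),\qquad B_{k+1}-B_k=(\beta-1)\delta h.
\]
Set $U:=k(\ell+1+\beta)$ and $V:=\ell(k+1+\beta)$, so that $V-U=(1+\beta)\delta$.
Identity \eqref{e:key}, for the pairs $(k,\ell+1)$ and $(k+1,\ell)$, can be rearranged as
\[
U(S_k-S_{k-1})=\beta(\delta+1)(B_k-S_k),\qquad
V(S_{k+1}-S_k)=\beta(\delta-1)(B_{k+1}-S_k).
\]
By \eqref{e:cnk}, $c_{n,k+1}-c_{n,k}=F(S_k)$, where $F$ is the affine function
\[
F(S):=(\beta-1)\delta h+\frac{\beta(\delta-1)}V(B_{k+1}-S)-\frac{\beta(\delta+1)}U(B_k-S).
\]
If $\delta\ge1$, then $U<V$, so $F$ is strictly increasing.

\emph{Case 1:} $\delta\ge2$.
Lemma~\ref{l:lower} gives $S_k\ge S_*:=h(k+\beta)(\ell+\beta)/\beta$. We have
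\[
\beta(B_k-S_*)=(\beta-1)hk(\ell+\beta),\qquad\beta(B_{k+1}-S_*)=(\beta-1)h\ell(k+\beta).
\]
With $a:=k+1+\beta>1$, it follows that
\[
\frac{F(S_*)}{(\beta-1)h}
=\delta+(\delta-1)\Big(1-\frac1a\Big)-(\delta+1)\Big(1-\frac1{a+\delta}\Big)
=(\delta-2)\Big(1-\frac1a\Big)+\frac{\delta(a-1)}{a(a+\delta)}>0.
\]
Hence $F(S_k)>0$.

\emph{Case 2:} $\delta=1$.
Here $n+1=2(k+1)$, and Lemma~\ref{l:upper} gives
$S_k<S^*:=\frac{\beta+1}{2\beta}B_{k+1}$. Now
\[
2\beta(B_k-S^*)=h\big(2\beta(k+1)(k+1+\beta)-(\beta+1)(k+2)(k+\beta)\big)=(\beta-1)hU.
\]
Thus $F(S_k)<F(S^*)=0$.

\emph{Case 3:} $\delta\le0$.
Then $1\le\ell\le n/2$, so symmetry and \eqref{e:sb} give $S_k=S_\ell<B_\ell=B_{k+1}$.
Set $\mu:=-\delta\in\{0,\dots,k-1\}$ and $\gamma:=\beta(\mu-1)/U$. Then $\gamma<1$, and
$\gamma<\beta(\mu+1)/V$ because $V\le U$. Substituting $B_k=B_{k+1}+(\beta-1)\mu h$, we obtain
\[
F(S_k)=-(1-\gamma)(\beta-1)\mu h-\Big(\frac{\beta(\mu+1)}V-\gamma\Big)(B_{k+1}-S_k)<0.\qedhere
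\]
\end{proof}

\subsection*{The Distance to the Beta-Binomial Distribution}

The first estimate below proves the remaining conjecture. For $\alpha=4$, it is in
\cite{BG}, where the second estimate was suggested by a plot.

\begin{theorem}[exact orders]\label{t:close}
Let $\alpha>2$. Then, as $n\to\infty$,
\[
\max_{0\le k\le n}|c_{n,k}-b_{n,k}|=\Theta\big(n^{-\min\{2,\beta\}}\big)
\quad\text{and}\quad\sum_{k=0}^n|c_{n,k}-b_{n,k}|=\Theta(1/n).
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By \eqref{e:cnk},
\begin{equation}\label{e:diff}
c_{n,k}-b_{n,k}=(s_{n+1,k}-s_{n+1,k-1})+(b_{n+1,k}-b_{n,k}).
\end{equation}
Set $\psi(k):=(k+1)^{\beta-2}n^{-\beta}$. For $0\le k\le(n+1)/2$, the first bracket is
$O(\psi(k))$, by Corollary~\ref{c:lorentz} and \eqref{e:bsize}. For $(n+1)/2<k\le n$, it
is $O(\psi(n-k))$ by \eqref{e:ssym}. With $j=n-k$, \eqref{e:bstep} gives
\begin{equation}\label{e:vertical}
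\frac{b_{n+1,k}}{b_{n,k}}=\frac{n+1}{n+2\beta}\cdot\frac{j+\beta}{j+1}=1+O\Big(\frac1{j+1}\Big).
\end{equation}
So the second bracket is $O(\psi(n-k))$. Both upper bounds follow, since
$\max_{k\le n}\psi(k)=O(n^{-\min\{2,\beta\}})$ and $\sum_{k\le n}\psi(k)=O(1/n)$.

\emph{Lower bounds.} The two identities in \eqref{e:bstep} imply
\[
(n+2\beta)(b_{n+1,i}-b_{n,i})=(i-1+\beta)b_{n,i-1}-(i+\beta)b_{n,i}.
\]
Hence the partial sums of \eqref{e:diff} telescope:
\[
\sum_{i=0}^k(c_{n,i}-b_{n,i})=s_{n+1,k}-\frac{k+\beta}{n+2\beta}\,b_{n,k}.
\]
Take $k=\lfloor n/(2\beta)\rfloor$. By Lemma~\ref{l:lower} and \eqref{e:vertical},
$s_{n+1,k}\ge b_{n+1,k}/\beta\ge\frac{n}{\beta(n+2\beta)}b_{n,k}$. The partial sum is
therefore at least $\frac{n/(2\beta)-\beta}{n+2\beta}\,b_{n,k}$, which is $\Theta(1/n)$
by \eqref{e:bsize}. This proves the lower bound for the sum. It also shows that the
maximum is at least a positive multiple of $n^{-2}$. Finally,
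\[
c_{n,0}-b_{n,0}=2b_{n+1,0}-b_{n,0}=\frac{n}{n+2\beta}\,b_{n,0}=\Theta(n^{-\beta}).\qedhere
\]
\end{proof}

\begin{corollary}[the constant in the Lorentz condition]\label{c:sharp}
Let $\alpha>2$, and let $\Bf$ denote the beta function. Then
\[
\lim_{n\to\infty}n\sum_{k=0}^\infty|c_{n,k}-c_{n,k+1}|=\frac{2^{3-\alpha}}{\Bf(\alpha/2,\alpha/2)}.
\]
\end{corollary}
\begin{proof}
The weights are positive \cite[Theorem~4.4]{BG}. So, by Theorem~\ref{t:unimodal}, the sum
equals $2c_{n,m_n}-c_{n,1}+|c_{n,0}-c_{n,1}|$. By Theorem~\ref{t:close} and
\eqref{e:bsize}, this is $2b_{n,m_n}+o(1/n)$. The relation
$(a)_k/k!\sim k^{a-1}/\Gamma(a)$ gives $n\,b_{n,m_n}\to4^{1-\beta}/\Bf(\beta,\beta)$.
\end{proof}

For $\alpha=4$, the limit is $3$, in agreement with \cite{BG}.

\section{Beyond the Present Hypotheses}\label{s:beyond}

We end with three limiting examples and the questions we could not settle.

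\begin{remark}[the space]
Theorem~\ref{t:main} fails in general Banach spaces. Let $T$ be the right shift on
$\ell^1(\NN)$, so that $\Fix T=\{0\}$, and let $x_0=x_1=(1,0,0,\dots)$. Then
\eqref{e:BN} gives $x_{n+1}=(c_{n,k})_{k\in\NN}$, which has norm $1$ for $\alpha>2$.
\end{remark}

\begin{remark}[the parameters]
Theorem~\ref{t:main} fails for $\theta=\alpha$: if $T=-\Id$, then $x_n=(-1)^nx_0$ solves
\eqref{e:gen}. The condition $\alpha>1$ in Theorem~\ref{t:linear}(ii) is sharp as well.
Indeed, if $T=\Id$ and $0<\alpha\le1$, then $x_n=x_0+\xi_n(x_1-x_0)$ with
$\xi_n-\xi_{n-1}\ge1/n$, so the iterates are unbounded unless $x_1=x_0$.
\end{remark}

\begin{remark}[future work]
We make no claim of strong convergence for arbitrary nonexpansive operators. For
nonlinear odd operators, Theorem~\ref{t:main} gives no formula for the limit. It also
does not cover \eqref{e:BN} with $0<\alpha\le2$, a range that is admissible for linear
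operators with $x_1=x_0$. Our argument needs $\theta>1$, so that $\gamma_n>0$ in
\eqref{e:two}. We do not know whether oddness can compensate for its absence.
\end{remark}

\end{document}
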